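\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Convergence Rate of\\ Self-Consistent Equation-guided Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With right-censored data, a conditional survival function can be estimated by fitting a generative neural network to weighted self-consistent equations. Kim, Wang and Lu (2025) introduced this estimator, SCENE, and stated its convergence rate. We derive the rate by a short elementary argument from only one of their hypotheses, a lower curvature inequality. The argument uses the monotonicity of the self-consistent equation, and the fact that the curvature inequality confines the covariates to a finite set. It needs neither Rademacher complexity nor approximation theory for smooth functions. Read literally, the original theorem holds vacuously, because another of its hypotheses cannot be met. Once that hypothesis is removed, the rate requires two conditions on the tuning parameters. We prove it under these conditions and show that it is false if either is dropped. We also extend the argument to arbitrary covariate distributions.
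\end{abstract}

\section{Introduction}

When event times are censored, the Kaplan--Meier estimator can be characterized by a self-consistent equation, in which each unobserved survival indicator is replaced by its conditional expectation \citep{efron}. \citet{kwl}, hereafter KWL, carried this idea over to regression. In their SCENE method, one network generates survival times, and a second searches for a weighting of the covariates under which the equation fails. Their main result, Theorem~2 of KWL, is a convergence rate for the resulting estimator.

Three lines of earlier work bear on its proof. First, the error of an adversarial estimator is commonly split into generator, discriminator and sampling errors \citep{liang,huang}; see \citet{dikkala} for conditional moment equations. We use this decomposition. Second, a piecewise linear generator can turn scalar noise into a prescribed discrete distribution \citep{yang}. Our generator is a finite-sample version of that construction. Third, rates for network estimators usually combine the approximation theorem of \citet{yarotsky} with complexity bounds, as in \citet{farrell}; \citet{chai} give a related analysis of conditional generators without censoring. KWL follow the third line. Their argument, the only earlier one we know for SCENE, has a four-term decomposition, two Bernstein bounds, two Rademacher bounds and two applications of Yarotsky's theorem.

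Our starting point is that the imputed survival indicator is monotone in both the observed time and the evaluation time. Both sampling errors can therefore be controlled by counting points in intervals, for all survival functions and weights at once. There are three contributions:
\begin{itemize}
\item We prove the rate from the curvature inequality alone. The only outside results used are the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality and the binomial Chernoff bound.
\item We determine what the original statement can mean. One of its hypotheses is unsatisfiable. Without that hypothesis, counterexamples show that no proof can dispense with our two conditions on the tuning parameters.
\item We treat arbitrary covariate distributions, with curvature required only at the estimator. This extension is not needed for the theorem of KWL.
\end{itemize}

Section~2 defines the estimator. Section~3 gives the rate and the counterexamples, Section~4 gives the extension, and Section~5 is a discussion. The whole proof of the rate consists of Appendices~A.1 and~A.2 and Lemma~\ref{lem:basic}.

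\section{Self-Consistent Equations and the SCENE Estimator}

\subsection{Notation and formulation}

The survival time $T\in(0,\infty)$ and the censoring time $C$ are independent given the covariate $X$, whose support is $\mathcal X\subset\mathbb R^p$. Their conditional survival functions are $S^*$ and $S_C^*$, and $q(s,x)$ is the $s$-quantile of $T$ given $X=x$. We observe $N$ independent copies of $Z=(\tilde T,\Delta,X)$, where $\tilde T=\min(T,C)$ and $\Delta=I(T\le C)$. We write $P$ for the law of $Z$ and $P_N$ for the empirical law.

Let $\mathcal S$ be the class of all conditional survival functions, and $\Phi_B$ the class of all measurable $\phi:\mathcal X\to[0,B]$. For $z=(y,\delta,x)$, the imputed survival indicator is
\[
w_S(t,z)=I(y>t)+(1-\delta)I(y\le t)\frac{S(t|x)}{S(y|x)},\qquad 0/0:=0.
\]
The weighted residuals of the self-consistent equation are
\[
r_{S,\phi}(t)=P\big[\{S(t|X)-w_S(t,Z)\}\phi(X)\big],\qquad
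\hat r_{S,\phi}(t)=P_N\big[\{S(t|X)-w_S(t,Z)\}\phi(X)\big].
\]
The evaluation times $V_1,\dots,V_M$ are independent draws from a law $Q$ with support $\mathcal V$. With $\|f\|_Q^2=\int f^2dQ$ and $\|f\|_M^2=M^{-1}\sum_m f(V_m)^2$, the losses of KWL are
\[
C(S,\phi)=\|r_{S,\phi}\|_Q^2,\qquad C(S)=\sup_{\phi\in\Phi_B}C(S,\phi),\qquad C_{M,N}(S,\phi)=\|\hat r_{S,\phi}\|_M^2 .
\]
Error is measured by $\|f\|^2=\int_{\mathcal V}E f(t|X)^2\,dt$. Here $dt$ may be any measure on $\mathcal V$ that charges $(0,\infty)$. Integration in $x$ is against the law of $X$; Appendix~A.1 also covers Lebesgue measure. Constants implied by $\lesssim$ do not depend on $N$, $M$, $K$ or the confidence parameter $\gamma$.

\subsection{Min-max optimization over neural networks}

Let $U_1,\dots,U_K\in\mathbb R^{p_u}$ be auxiliary inputs with distinct first coordinates. This holds almost surely for independent uniform or normal draws. The class $\mathcal S_\omega$ consists of the functions
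\[
S(t|x)=\frac1K\sum_{k=1}^K I\{G_\omega(U_k,x)>t\},
\]
where $G_\omega$ is the exponential of a ReLU network. The class $\Phi_\zeta^B$ consists of $B$ times the sigmoid of a ReLU network. Put $d=p+p_u$ and fix $\beta\in\mathbb N_+$. The two networks have depth of order $\log N$, and their numbers of parameters and units are limited by
\[
W_S\asymp N^{d/(2\beta+d)}\quad\text{and}\quad W_\phi\asymp N^{p/(2\beta+p)}.
\]
The proof in KWL chooses the architecture within these budgets, so we admit all feed-forward networks that meet them. For Theorem~\ref{thm:main}, perceptrons with one hidden layer suffice, padded with identity layers if desired.

The estimator $\hat S$ is any minimizer of $\sup_{\phi\in\Phi_\zeta^B}C_{M,N}(S,\phi)$ over $\mathcal S_\omega$. Let $\hat\phi$ maximize $C_{M,N}(\hat S,\cdot)$ over $\Phi_B$. The approximation errors, with suprema taken over $x\in\mathcal X$, are
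\[
\epsilon_S=\inf_{S\in\mathcal S_\omega}\|S-S^*\|_\infty,\qquad
\epsilon_\phi=\inf_{\phi\in\Phi_\zeta^B}\|\phi-\hat\phi\|_\infty .
\]

\section{Convergence Rate of SCENE}

\subsection{The rate and its assumptions}

Theorem~2 of KWL states that, if $M=O(N)$, then with probability at least $1-\exp\{-(NM)^{1/4}\}$,
\begin{equation}\label{eq:kwl}
\|\hat S-S^*\|^2\lesssim K^{-1}N^{-\rho_1}+N^{-\rho_2}+M^{-1/2}+K^{-2},
\end{equation}
where
\[
\rho_1=\min\Big(\frac14,\frac{\beta}{2\beta+d}\Big),\qquad
\rho_2=\min\Big(\frac14+\frac{\beta}{2\beta+d},\frac{2\beta}{2\beta+d},\frac{\beta}{2\beta+p}\Big)<\frac12 .
\]
It assumes Lipschitz, curvature and Sobolev conditions. We keep only the following inequality from their Assumption~1, noting that $C(S^*)=0$.

\begin{assumption}[Lower curvature]\label{asm:curv}
There is $c>0$ such that $c\|S-S^*\|^2\le C(S)$ for all $S\in\mathcal S$.
\end{assumption}

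\begin{remark}\label{rem:vac}
KWL also assume that $c_{1,D}\|S(t|\cdot)-S^*(t|\cdot)\|^2_{L_2(x)}\le r_{S,\phi}(t)^2$ for all $S\in\mathcal S$ and $\phi\in\Phi_B$. If $c_{1,D}>0$, the choice $\phi=0$ gives $\|S-S^*\|=0$ for every $S$. This proves their statement as printed, but only vacuously. Their argument does not use this lower bound, and we discard it.
\end{remark}

Assumption~\ref{asm:curv} can be met, with or without censoring (Remark~\ref{rem:sat}). It has a strong consequence, which we prove rather than assume.

\begin{proposition}[Finite support]\label{prop:finite}
Under Assumption~\ref{asm:curv}, the set $\mathcal X$ is finite.
\end{proposition}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{asm:curv} holds. For every $\gamma\ge1$, with probability at least $1-e^{-\gamma}$,
\begin{equation}\label{eq:oracle}
\|\hat S-S^*\|^2\lesssim\epsilon_S^2+\epsilon_\phi^2+\frac{\gamma}{N}+\frac{\gamma+\log M}{M}.
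\end{equation}
For all large $N$, we have $\epsilon_\phi=0$ and $\epsilon_S\lesssim K^{-1}+W_S^{-1}$. Consequently, if $M=O(N)$ and
\begin{equation}\label{eq:side}
\text{\rm(i)}\ \ W_S\gtrsim\min(K,N^{\rho_2/2}),\qquad\qquad
\text{\rm(ii)}\ \ M\gtrsim N^{(1+4\rho_2)/3},
\end{equation}
then \eqref{eq:kwl} holds with probability at least $1-\exp\{-(NM)^{1/4}\}$. Without {\rm(ii)}, it holds with probability at least $1-\exp(-M^{1/2})$.
\end{theorem}

Condition (i) holds for every $K$ when $d/(2\beta+d)\ge\rho_2/2$, in particular when $\beta\le3d/2$. Condition (ii) holds when $M\asymp N$. If both $\beta\le3d/2$ and $M\asymp N$, the theorem gives the bound $N^{-1/2}+K^{-2}$, which improves on \eqref{eq:kwl}. Inequality \eqref{eq:oracle} is valid for any classes $\mathcal S_\omega\subset\mathcal S$ and $\Phi_\zeta^B\subset\Phi_B$, and hence for any architecture.

\subsection{Necessity of the two conditions}

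Take $X\equiv0$, $C\equiv2$ and $B=1$. Let $T$ and $V_m$ be uniform on $(0,1)$, let $dt$ be Lebesgue measure, and let the $U_k$ be independent and uniform on $[-1,1]^{p_u}$. There is no censoring, $C(S)=\|S-S^*\|^2$, $q(s,x)=s$, and we may take $\hat\phi\equiv1$. All hypotheses of KWL therefore hold, apart from the one discarded in Remark~\ref{rem:vac}.

\begin{proposition}\label{prop:counter}
In this example the following hold, whatever the constant in \eqref{eq:kwl}.
\begin{enumerate}
\item[(a)] If $d/(2\beta+d)<\rho_2/2$, $M=N$ and $K=\lfloor N^{\rho_2/2}\rfloor$, then with probability tending to one every member of $\mathcal S_\omega$ violates \eqref{eq:kwl}.
\item[(b)] If $M=K=\lceil\log N\rceil$ and $N$ is large, then with probability greater than $\exp\{-(NM)^{1/4}\}$ some minimizer $\hat S$ violates \eqref{eq:kwl}.
\end{enumerate}
\end{proposition}

Only (i) fails in part (a), and only (ii) fails in part (b). Thus, for $M\asymp N$, Theorem~\ref{thm:main} covers exactly the triples $(\beta,p,p_u)$ for which \eqref{eq:kwl} is true for all $K$. We do not claim that the exponent in (ii) is optimal.

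The two failures correspond to two steps in the proof of KWL. One takes an $O(1/K)$ error from the Glivenko--Cantelli theorem, which does not supply that rate. The other absorbs $\sqrt{\gamma/M}+\gamma/M$ into $M^{-1/2}$ although $\gamma\to\infty$.

\section{Extension to General Covariate Distributions}

By Proposition~\ref{prop:finite}, a result for continuous covariates must do without Assumption~\ref{asm:curv}. Smoothness then becomes useful. KWL impose it on $S^*$ and transfer it to the inverse of $S^*$ in their appendix. We use the following explicit form; compare Condition~4.2 of \citet{chai}.

\begin{assumption}[Smoothness]\label{asm:smooth}
We have $\mathcal X\subset[-1,1]^p$. The functions $q$ and $\hat\phi$ extend to members of fixed balls in $\mathcal W^{\beta,\infty}([0,1]\times[-1,1]^p)$ and $\mathcal W^{\beta,\infty}([-1,1]^p)$. The function $S^*(t|x)$ is Lipschitz in $t$, uniformly in $x$.
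\end{assumption}

Call the auxiliary inputs \emph{stratified} if each of the $K$ equal subintervals of $[-1,1]$ contains exactly one of their first coordinates.

\begin{theorem}\label{thm:general}
Let $X$ have any distribution, and let the data, the evaluation times and the auxiliary inputs be mutually independent. For every $\gamma\ge1$, with probability at least $1-e^{-\gamma}$,
\begin{equation}\label{eq:general}
C(\hat S)\lesssim\epsilon_S^2+\epsilon_\phi^2+\frac{\gamma+W_S\log^2N\,\log(NMK)}{N}+\frac{\gamma+\log M}{M},
\end{equation}
and $\sup_{\phi\in\Phi_\zeta^B}C(\hat S,\phi)$ obeys the same bound without $\epsilon_\phi^2$. If Assumption~\ref{asm:smooth} holds and the depth is a large enough multiple of $\log N$, then
\begin{equation}\label{eq:approx}
\epsilon_\phi\lesssim N^{-\rho_2/2},\qquad \epsilon_S\lesssim N^{-\rho_2/2}+K^{-1}+W_S^{-1}.
\end{equation}
For stratified inputs the term $W_S^{-1}$ can be omitted.
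\end{theorem}

This has two consequences under Assumption~\ref{asm:smooth}. First, stratification removes condition (i) from Theorem~\ref{thm:main}, so the rate \eqref{eq:kwl} is restored for every $\beta$ and $K$.

Second, suppose curvature holds only at $S=\hat S$, that $M=O(N)$, that \eqref{eq:side} holds, and that $K$ is at most polynomial in $N$. The additional term in \eqref{eq:general} is then $O(N^{-2\beta/(2\beta+d)}\log^3N)$. So \eqref{eq:kwl} holds, with the same probability, for any covariate distribution when $p_u<2\beta+p$. For larger $p_u$ it holds up to a factor $\log^3N$.

\section{Discussion}

Under the hypotheses of KWL, the convergence rate of SCENE follows from monotonicity and a single interpolating hidden layer. The proof also shows that their curvature hypothesis excludes continuous covariates. For such covariates, Theorem~\ref{thm:general} bounds the residual against every network weight without any curvature. Passing from there to an $L_2$ rate still requires curvature at $\hat S$ and smoothness of $\hat\phi$. Both are restrictive conditions on the fitted objects, and we have not derived them from conditions on the model.

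\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:finite}}

Fix a Borel set $A\subset\mathcal X$. For $j=1,2$, let $S_j(t|x)$ equal $e^{-jt}$ for $x\in A$ and $S^*(t|x)$ otherwise. By Lemma~\ref{lem:basic}(b), $C(S_j)\le B^2P(X\in A)^2$. With $\kappa=\int_{\mathcal V}(e^{-t}-e^{-2t})^2dt>0$, Assumption~\ref{asm:curv} gives
\[
\kappa P(X\in A)=\|S_1-S_2\|^2\le\big(\|S_1-S^*\|+\|S_2-S^*\|\big)^2\le\frac{4B^2}{c}P(X\in A)^2 .
\]
So every set of positive probability has probability at least $c\kappa/(4B^2)$. Applying this to disjoint balls around points of $\mathcal X$ shows that $n:=|\mathcal X|\le4B^2/(c\kappa)$. \qed

\medskip
If the norm uses Lebesgue measure in $x$, the same computation gives $\mathrm{vol}(A)\lesssim P(X\in A)^2$. Remove the atoms of $X$ and cut the rest of $\mathcal X$ into $j$ sets of probability at most $1/j$. Then $\mathrm{vol}(\mathcal X)\lesssim1/j$ for every $j$. The norm therefore vanishes, and there is nothing to prove under that reading.

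\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Error decomposition.}
Let $R_B(S)$ and $R_\zeta(S)$ be the suprema of $\|r_{S,\phi}\|_M$ over $\Phi_B$ and over $\Phi_\zeta^B$. Define $\hat R_B$ and $\hat R_\zeta$ in the same way from $\hat r$. Suppose $\bar S\in\mathcal S_\omega$ and $\eta$ satisfy
\begin{equation}\label{eq:eta}
R_B(\hat S)\le\hat R_B(\hat S)+\eta,\qquad \hat R_\zeta(\bar S)\le R_\zeta(\bar S)+\eta .
\end{equation}
Since $|S-w_S|\le1$, we have $\hat R_B(\hat S)\le\hat R_\zeta(\hat S)+\epsilon_\phi$. Since $\hat S$ minimizes $\hat R_\zeta$, Lemma~\ref{lem:basic}(b) now gives
\begin{equation}\label{eq:chain}
R_B(\hat S)\le\hat R_\zeta(\hat S)+\epsilon_\phi+\eta
\le\hat R_\zeta(\bar S)+\epsilon_\phi+\eta
\le B\|\bar S-S^*\|_\infty+\epsilon_\phi+2\eta .
\end{equation}

\paragraph{Bound for the observations.}
Number the $2n$ pairs $(\delta,x)$ by $j$, and encode $z=(y,\delta,x)$ as the real number $j+y/(1+y)$. Put $u=\{(\gamma+\log4)/(2N)\}^{1/2}$. By the DKW inequality, with probability at least $1-e^{-\gamma}/2$, the measures $P_N$ and $P$ differ by at most $2u$ on every interval.

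The functions $S(t|x)\phi(x)$ and $w_S(t,z)\phi(x)$ take values in $[0,B]$ and are monotone in $y$, by Lemma~\ref{lem:basic}(a). For either function $f$, each set $\{f>s\}$ is thus a union of at most $2n$ intervals. Integrating over $s\in[0,B]$ gives $|(P_N-P)f|\le4nBu$. Hence $|\hat r_{S,\phi}(t)-r_{S,\phi}(t)|\le8nBu$ for all $S,\phi,t$, and \eqref{eq:eta} holds for every $\bar S$ with $\eta=8nBu$.

\paragraph{Bound for the evaluation times.}
Put $g=\gamma+\log(2M)$. We show that, with probability at least $1-e^{-\gamma}/2$,
\begin{equation}\label{eq:time}
\|r_{S,\phi}\|_Q\le\sqrt2\,\|r_{S,\phi}\|_M+8B\sqrt{g/M}\qquad\text{for all }S\in\mathcal S,\ \phi\in\Phi_B .
\end{equation}
This is trivial if $M<8g$. Otherwise write $V_m=Q^{-1}(\xi_m)$, where $Q^{-1}$ is the quantile function and the $\xi_m$ are independent and uniform. Cut $(0,1)$ into $H=\lfloor M/(8g)\rfloor$ equal cells. By the Chernoff bound, every cell contains at least $M/(2H)$ of the $\xi_m$, except with probability $He^{-g}\le e^{-\gamma}/2$.

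By Lemma~\ref{lem:basic}(a), $f=r_{S,\phi}\circ Q^{-1}$ is a difference of two monotone functions with values in $[0,B]$. Its oscillations $o_j$ on the cells therefore sum to at most $2B$. Let $a_j$ be the infimum of $|f|$ on cell $j$, so that $|f|\le a_j+o_j$ there. Then
\[
\|r_{S,\phi}\|_Q\le\Big(\frac1H\sum_ja_j^2\Big)^{1/2}+\Big(\frac1H\sum_jo_j^2\Big)^{1/2}
\le\sqrt2\,\|r_{S,\phi}\|_M+\frac{2B}{\sqrt H}.
\]
As $H\ge M/(16g)$, this proves \eqref{eq:time}.

On the intersection of the two events, Assumption~\ref{asm:curv}, \eqref{eq:time} and \eqref{eq:chain} yield
\[
\sqrt c\,\|\hat S-S^*\|\le C(\hat S)^{1/2}\le\sqrt2\,(B\epsilon_S+\epsilon_\phi+16nBu)+8B\sqrt{g/M}.
\]
Squaring gives \eqref{eq:oracle}.

\paragraph{Bound for the approximation errors.}
Relabel the inputs so that their first coordinates satisfy $U_{11}<\dots<U_{K1}$. For $J\le K$, let group $j$ consist of the indices $k$ with $\lfloor(j-1)K/J\rfloor<k\le\lfloor jK/J\rfloor$, and put $s_j=(j-\frac12)/J$. Choose $\lambda\in\mathbb R^p$ so that the $n$ numbers $\lambda^\top x$ are more than $U_{K1}-U_{11}$ apart. The $nJ$ sets $\{U_{k1}+\lambda^\top x:k\text{ in group }j\}$ then lie in disjoint closed intervals.

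A continuous piecewise linear function of $u_1+\lambda^\top x$ with at most $2nJ$ knots can take the value $\log q(s_j,x)$ on the interval indexed by $(j,x)$. This is a network with one hidden layer and $O(J)$ parameters, so we may take $J\asymp\min(K,W_S)$. Let $\bar S$ be the corresponding member of $\mathcal S_\omega$. Then $1-\bar S(t|x)=\lfloor iK/J\rfloor/K$, where $i$ counts the $s_j\le1-S^*(t|x)$. Therefore
\begin{equation}\label{eq:quant}
\|\bar S-S^*\|_\infty\le\frac1{2J}+\frac1K\lesssim\frac1{W_S}+\frac1K .
\end{equation}
Similarly, a piecewise linear function of $\lambda^\top x$ with $n$ knots takes any prescribed values on $\mathcal X$. For large $N$, the class $\Phi_\zeta^B$ thus contains every map $\mathcal X\to(0,B)$, and $\epsilon_\phi=0$.

\paragraph{The rate.}
Bounded $N$ is absorbed in the constant, since $\|\hat S-S^*\|^2\le B^2/c$. Condition (i) gives $\epsilon_S^2\lesssim K^{-2}+N^{-\rho_2}$, and $(\log M)/M\le M^{-1/2}$. For $\gamma=(NM)^{1/4}$, we have $\gamma/N\lesssim M^{-1/2}$ because $M=O(N)$, and $\gamma/M\lesssim N^{-\rho_2}$ by (ii). For $\gamma=M^{1/2}$, both terms are $O(M^{-1/2})$ without (ii). In each case \eqref{eq:oracle} implies \eqref{eq:kwl}. \qed

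\subsection{Proof of Proposition \ref{prop:counter}}

\paragraph{Part (a).}
Since $\rho_1\ge\rho_2/2$, the right side of \eqref{eq:kwl} is $O(K^{-2})$. It suffices to show, for fixed $A$, that with probability tending to one no $S\in\mathcal S_\omega$ has $\|S-S^*\|\le A/K$.

Fix an integer $h$ that is large in terms of $A$. Put $a=h^{2/5}$ and $J=\lfloor K/h\rfloor$. Call $K$ numbers \emph{balanced} if at least half of the $J$ cells $((j-1)h/K,jh/K]$ contain between $h-2a$ and $h+2a$ of them.

First, an accurate generator produces balanced times. Suppose $\|S-S^*\|\le A/K$, and put $f(s)=K\{S(s/K)-S^*(s/K)\}$ on $[0,K]$. Then $\int f^2\le A^2K$, and $f(s)-s$ is nonincreasing. If $|f(jh)|\ge a$ for some $1\le j<J$, this monotonicity gives $\int_{jh-a}^{jh+a}f^2\ge a^3/3$. These intervals are disjoint, so there are at most $3A^2K/a^3\le J/8$ such $j$. Cell $j$ contains $h+f((j-1)h)-f(jh)$ generated times. Thus at least $J-2-J/4$ cells have a count within $2a$ of $h$, and this is at least $J/2$ once $J\ge8$.

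Second, $K$ independent draws from any one law are rarely balanced. If the sample size is replaced by a Poisson variable with mean $K$, the cell counts become independent Poisson variables. A Poisson variable equals a given $k\ge1$ with probability at most $e^{-k}k^k/k!\le k^{-1/2}$. Each count therefore lies within $2a$ of $h$ with probability at most $(4a+1)/\sqrt{h-2a}\le1/16$, and balance has probability at most $2^J16^{-J/2}=2^{-J}$. The Poisson sample size equals $K$ with probability at least $1/(e\sqrt K)$. So exactly $K$ draws are balanced with probability at most $e\sqrt K\,2^{-J}$.

Finally, we take a union bound over generators. Draw a pool of $K^3$ independent uniform inputs, and select $K$ of them with replacement. With probability at least $1/2$ no index is repeated, and conditionally on this the selected inputs are independent and uniform. Given the pool, Lemma~\ref{lem:nets}(a) shows that the generators assign its points to cells in at most $\exp\{O(W_S\log^3N)\}$ ways. The previous paragraph applies to each assignment. The probability in question is therefore at most
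\[
2\exp\{O(W_S\log^3N)\}\,e\sqrt K\,2^{-J}.
\]
This tends to zero, because $K$ exceeds $W_S$ by a power of $N$.

\paragraph{Part (b).}
For large $N$, interpolation as in Appendix~A.2 lets the generator output any $K$ positive times. All $V_m$ are below $1/2$ with probability $2^{-M}>\exp\{-(NM)^{1/4}\}$. On that event, truncating the generated times of a minimizer at $1/2$ leaves $C_{M,N}$ unchanged. The resulting minimizer has squared error at least $\int_{1/2}^1(1-t)^2dt=1/24$, while the right side of \eqref{eq:kwl} tends to zero. \qed

\subsection{Proof of Theorem \ref{thm:general}}

Inequalities \eqref{eq:chain} and \eqref{eq:time} used nothing about the law of $X$. It remains to establish \eqref{eq:eta} and \eqref{eq:approx}, and we may assume $N$ is large.

\paragraph{Bound for the observations.}
We use the two-sample argument of \citet{vc}. Condition on the $U_k$ and $V_m$. Let primes refer to an independent second sample of size $N$, and let $N\eta^2\ge8B^2$. For fixed $S$ and $\phi$, we have $E\|\hat r'_{S,\phi}-r_{S,\phi}\|_M^2\le B^2/N$, so this norm is at most $\eta/2$ with probability at least $1/2$. Applying this, given the first sample, to a pair with $\|r_{S,\phi}\|_M>\hat R_B(S)+\eta$ yields
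\[
\Pr\{\exists S\in\mathcal S_\omega:R_B(S)>\hat R_B(S)+\eta\}
\le2\Pr\{\exists S\in\mathcal S_\omega:\hat R_B'(S)-\hat R_B(S)>\eta/2\}.
\]
Now fix the $2N$ observations, and swap each pair $(Z_i,Z_i')$ independently with probability $1/2$. The difference $\hat R_B'(S)-\hat R_B(S)$ changes sign when all swaps are reversed, so its mean is zero. One swap changes it by at most $4B/N$. By McDiarmid's inequality, it exceeds $\eta/2$ with probability at most $\exp\{-N\eta^2/(32B^2)\}$. The size of $\Phi_B$ plays no role.

The difference depends on $S$ only through the $2NK(M+1)$ indicators $I\{G_\omega(U_k,X_i)>t\}$, where $i$ runs over both samples and $t\in\{\tilde T_i,V_1,\dots,V_M\}$. By Lemma~\ref{lem:nets}(a), these have $e^{O(v)}$ patterns, where $v=W_S\log^2N\log(NMK)$. Take $\eta^2$ to be a large multiple of $(v+\gamma)/N$. The first inequality in \eqref{eq:eta} then fails with probability at most $e^{-\gamma}/6$. The same holds with $R_\zeta,\hat R_\zeta$ in place of $R_B,\hat R_B$.

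For the second inequality, fix $\bar S\in\mathcal S_\omega$ with $\|\bar S-S^*\|_\infty\le\epsilon_S+N^{-1/2}$. Round each $\phi\in\Phi_\zeta^B$ up to a multiple of $B/N$, which changes $r$ and $\hat r$ by at most $B/N$. On $2N$ points the rounded weights are determined by $2N^2$ threshold indicators, so they too have $e^{O(v)}$ patterns. Apply the same two steps to $\|\hat r_{\bar S,\phi}\|_M-\|\hat r'_{\bar S,\phi}\|_M$, with the union bound now over rounded weights. This gives $\hat R_\zeta(\bar S)\le R_\zeta(\bar S)+\eta+2B/N$, except with probability $e^{-\gamma}/6$.

Now \eqref{eq:chain} and \eqref{eq:time} give \eqref{eq:general}. Starting \eqref{eq:chain} from $R_\zeta(\hat S)$ gives the version without $\epsilon_\phi$.

\paragraph{Bound for the approximation errors.}
Rescale time so that $q\le1$, and put $\varepsilon=N^{-\rho_2/2}$. Lemma~\ref{lem:nets}(b) gives networks $\tilde q$ and $\tilde\phi$ within $\varepsilon$ of $q$ and $\hat\phi/B$. Since $\varepsilon^{-k/\beta}\le N^{k/(4\beta+2p)}$, their sizes are smaller than $W_S$ and $W_\phi$, respectively, by a power of $N$.

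We next invert the output activations. Let $[s]_a^b$ denote $s$ clipped to $[a,b]$. For $m=\lceil\log_2(1/\varepsilon)\rceil$,
\[
\log\,[s]_{2^{-m}}^1=\sum_{j=0}^{m-1}\log\,[2^js]_{1/2}^1 .
\]
Approximating the logarithm on $[1/2,1]$ within $\varepsilon/m$ therefore gives a network $\Lambda$ with $e^{\Lambda(s')}=s+O(\varepsilon)$ whenever $s\in[0,1]$ and $|s'-s|\le\varepsilon$. Its depth is $O(\log N)$ and its size is $\varepsilon^{-1/\beta}$ up to logarithms, so it fits both budgets. Then $B$ times the sigmoid of $\Lambda(\tilde\phi)-\Lambda(1-\tilde\phi)$ is within $O(\varepsilon)$ of $\hat\phi$.

For the generator take $\exp\Lambda(\tilde q(\psi(u_1),x))$. Here $\psi$ is piecewise linear with at most $2J$ knots and sends group $j$ to $s_j$, with groups and $J$ as in Appendix~A.2. Each generated time is within $O(\varepsilon)$ of the quantile used in \eqref{eq:quant}. As $S^*$ is Lipschitz in $t$, that bound increases by $O(\varepsilon)$, which proves \eqref{eq:approx}.

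For stratified inputs take $\psi(u_1)=(1+u_1)/2$. The empirical distribution function of the $\psi(U_{k1})$ is then within $1/K$ of the uniform one, so $1/K$ replaces the bound \eqref{eq:quant}. \qed

\section{Supporting Lemmas}

\begin{lemma}[Monotonicity and bias]\label{lem:basic}
Let $S\in\mathcal S$ and $\phi\in\Phi_B$.
\begin{enumerate}
\item[(a)] The function $w_S(t,z)$ takes values in $[0,1]$, is nonincreasing in $t$, and is nondecreasing in $y$.
\item[(b)] For every $t$, $|r_{S,\phi}(t)|\le B\,E\sup_s|S(s|X)-S^*(s|X)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y>t$ we have $w_S=1$. For $y\le t$, the ratio $S(t|x)/S(y|x)$ lies in $[0,1]$ and has the stated monotonicity, because $S(\cdot|x)$ is nonincreasing. This proves (a).

For (b), condition on $X=x$, omit $x$ from the notation, and let $F_C=1-S_C^*$. Conditional independence gives
\[
Ew_S(t,Z)=S^*(t)S_C^*(t)+\int_{[0,t]}S^*(s)\frac{S(t)}{S(s)}\,dF_C(s).
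\]
With $S$ in place of $S^*$, the right side equals $S(t)$. Subtracting, and writing $D=S-S^*$,
\begin{equation}\label{eq:identity}
S(t)-Ew_S(t,Z)=D(t)S_C^*(t)+\int_{[0,t]}D(s)\frac{S(t)}{S(s)}\,dF_C(s).
\end{equation}
The weights on $D$ are nonnegative and have total mass at most one, which gives (b).
\end{proof}

\begin{remark}\label{rem:sat}
Identity \eqref{eq:identity} also shows that Assumption~\ref{asm:curv} can be met. Let $\mathcal X$ be finite, $Q$ uniform on $[0,\tau]$ and $dt$ Lebesgue measure. Suppose each $F_C(\cdot|x)$ has a bounded density on $[0,\tau]$ and $S_C^*(\tau|x)>0$. If $b(t)$ denotes the left side of \eqref{eq:identity}, then $|D(t)|\lesssim|b(t)|+\int_0^t|D|$. Gr\"onwall's inequality gives $\|D\|_Q\lesssim\|b\|_Q$. Taking $\phi=BI(\cdot=x)$ for each $x$ gives Assumption~\ref{asm:curv}.
\end{remark}

The last two lemmas are quoted results. Theorem~\ref{thm:main} uses only parts (a) and (b) of Lemma~\ref{lem:classical}.

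\begin{lemma}[Classical inequalities]\label{lem:classical}
Let $u>0$.
\begin{enumerate}
\item[(a)] (DKW; \citealp{massart}.) The empirical distribution function of $N$ independent draws from any distribution function $F$ satisfies $\Pr(\|F_N-F\|_\infty>u)\le2e^{-2Nu^2}$.
\item[(b)] (Chernoff.) A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
\item[(c)] (\citealp{mcd}.) If a function of $N$ independent variables changes by at most $b$ when one variable changes, it exceeds its mean by $u$ with probability at most $\exp\{-2u^2/(Nb^2)\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[ReLU networks]\label{lem:nets}
Let the input dimension be fixed.
\begin{enumerate}
\item[(a)] (\citealp{bhlm}.) An architecture with $W$ parameters and depth $L$ has pseudodimension $O(WL\log W)$. There are $e^{O(W\log W)}$ architectures of at most this size. By Sauer's lemma, for any $m$ inputs $x_i$ and thresholds $t_i$, all these networks $f$ together produce at most $\exp\{O(WL\log W\log(2m))\}$ patterns $(I\{f(x_i)>t_i\})_{i\le m}$.
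\item[(b)] (\citealp[Theorem~1]{yarotsky}.) For $0<\varepsilon<1/2$, every function in the unit ball of $\mathcal W^{\beta,\infty}([0,1]^k)$ is uniformly within $\varepsilon$ of a network of depth $O(\log(1/\varepsilon))$ with $O(\varepsilon^{-k/\beta}\log(1/\varepsilon))$ parameters and units. The constants depend only on $k$ and $\beta$.
\end{enumerate}
\end{lemma}

\end{document}
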